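# The Optimal Regret Exponent for Content Selection with User Disengagement

Claude

*Autonomous unpublished manuscript*

## Abstract

An app that extracts more revenue from a user today is less likely to see that user tomorrow. Calvano, Haghtalab, Vitercik and Zhao modeled this trade-off and gave two algorithms for a continuous spectrum of content. One computes an optimal policy in $O(k^2)$ time for a user with $k$ engagement levels. The other serves $N$ unknown, adversarially chosen users, and its guarantee is a constant fraction of the optimal revenue.

We improve both results. First, we compute an optimal policy in $O(k)$ time under the same cost convention. Second, when no content has negative revenue, we remove the approximation factor: from episodic revenue alone, an app can achieve regret $N^{3/4+o(1)}$ against the exact optimum. The exponent $3/4$ is optimal, even for i.i.d. users. The condition on revenue cannot be dropped. Without it, every learner can be forced to incur linear regret, and no universal approximation factor exists.

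## 1 Introduction

Content selection affects both what an app earns and how often its users return. Calvano, Haghtalab, Vitercik and Zhao [CHVZ24] capture this with a model in which each piece of content yields revenue and shifts the user's satisfaction. Satisfaction then determines the probability of engagement through a monotone *demand function*.

In the online version of their problem, the app commits to a policy for each of $N$ users and sees only the total revenue from that user. With three content options, they give a regret bound of $O(\sqrt N)$. With a spectrum of options, their bound compares the learner to a fraction of the optimum, and so allows a loss linear in $N$. Discretization does not close this gap at a polynomial rate. A policy makes about $\log N$ relevant real-valued decisions, so a grid of accuracy $\epsilon$ has $\exp(\Theta(\log^2(1/\epsilon)))$ points. This leaves the following question.

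> *How quickly can an app learn to earn the full optimal revenue when its users may disengage?*

We make the following contributions.

**Faster computation and exact no-regret learning.** We reduce the running time of [CHVZ24, Theorem 3.3] by a factor of $k$ (Theorem 3.1). Our main result replaces the approximate guarantee of [CHVZ24, Theorem 3.7] with true regret $N^{3/4+o(1)}$ whenever revenues are nonnegative (Theorem 3.2). It uses the same feedback, allows an adaptive adversary and any friction, and competes with a larger class of policies.

**Matching limits on learning.** For every $\xi>0$, regret $\Omega(N^{3/4-\xi})$ is unavoidable (Theorem 4.1). Hence, for nonnegative revenues and any discount factor above $1/2$, the minimax regret is $N^{3/4\pm o(1)}$. We also show that negative revenues can make sublinear regret impossible (Theorem 4.2). The same construction shows that the $\frac12$-approximation of [CHVZ24] itself needs a restriction on negative revenues.

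### 1.1 Related work

**Bandits and engagement.** The model and its reformulation through variable discount rates are from [CHVZ24]. We know of no later improvement to their guarantees. Schmit and Johari [SJ18] study users who leave once a threshold is crossed. Choosing a single satisfaction level resembles posted pricing, where the adversarial regret is $\tilde\Theta(N^{2/3})$ [KL03].

**Learning distribution functions.** The closest technical precedent is due to Castiglioni, Lunghi and Marchesi [CLM26a]. They learn a $d$-dimensional CDF on a grid from $\epsilon^{-3}\log(1/\epsilon)^{O(d)}$ one-bit samples, which yields regret $\tilde O(N^{3/4})$ for i.i.d. inputs in fixed dimension. In dimension two they improve this to $\tilde O(N^{7/10})$ [CLM26b]. We use their insight that dimension need only cost logarithmic factors. Their bounds do not apply here: our inputs are adversarial, our feedback is aggregated, and our dimension is $\Theta(\log N)$, for which those factors are superpolynomial. Our estimator uses range trees [Ben80], whose small overhead in dimension $o(\log N)$ is well known (see [Cha17]), within exponential weights [ACFS02].

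**Lower bounds.** Hiding a small gain in a flat revenue landscape goes back to [KL03]. The mechanism behind the exponent $3/4$, namely many costly exploratory actions of which few are informative, appears in bilateral trade [CCCFL23]. Our construction also uses Smolyak's sparse tensor approximation [Smo63]. The nested-interval adversary of Theorem 4.2 is standard; see [CCCFL21, SW23].

## 2 Modeling Content Selection in Linear Settings

We recall the linear setting of [CHVZ24].

1. The user starts in state $0$ and is present at the first timestep.
2. Whenever the user is present, the app shows content $i$ from an interval with right endpoint $K$. It earns $C_R+i$, and the state changes by $C_E-i$. Here $C_R\ge0$ and $0\le C_E<K$. While the user is absent, nothing is earned and the state is fixed.
3. A user in state $x$ is present at the next timestep with probability $f(x)$ if present now, and $(1-c)f(x)$ otherwise. The demand function $f$ is nondecreasing, and $c\in[0,1]$ is the *friction*.
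4. The payoff $J_f$ is the expected total revenue, discounted by $\gamma\in(0,1)$ per timestep.

We measure states and revenue in units of $K-C_E$ and set
$$a=\frac{C_R+C_E}{K-C_E},\qquad U=\frac{a+1}{1-\gamma}.$$
A piece of content is then a state increment $e\in[-1,u]$ that earns $a-e$. The offline problem of [CHVZ24] has content $[-K,K]$, so $u\ge1$. Their online problem has content $[2C_E-K,K]$, so $u=1$. Outside Section 3.1 we take $u=1$, and *revenues are nonnegative exactly when $a\ge1$*.

As in their online problem, demand is constant outside a bounded range. We take it to be constant on $(-\infty,-m]$ and on $[m,\infty)$ for a known integer $m\ge1$.

### 2.1 From Policies to Trajectories

A *trajectory* is a sequence $x=(x_0,x_1,\dots)$ with $x_0=0$ and allowed increments, where $x_t$ is the state after $t$ interactions. A *path* is a finite prefix of a trajectory. Every trajectory is a valid policy. Every *simple* policy, meaning one that depends only on the current state, produces a trajectory.

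Let $q(x)$ be the expectation of $\gamma^w$, where $w$ is the wait for the next interaction in state $x$. Summing a geometric series gives
$$q=\gamma\bigl(1-(1-f)(1-h)\bigr),\qquad h=\frac{\gamma(1-c)f}{1-\gamma+\gamma(1-c)f}.$$
Thus $q$ is nondecreasing with values in $[0,\gamma]$, and $q=\gamma f$ when $c=1$. The waits along a trajectory are independent, which gives the formula of [CHVZ24, Theorem 2.2]:
$$J_f(x)=\sum_{t\ge0}W_t\,(a+x_t-x_{t+1}),\qquad W_t=\prod_{s=1}^tq(x_s).\tag{1}$$
For a path $y=(y_0,\dots,y_n)$, we call $W_f(y)=\prod_{s=1}^nq(y_s)$ its *weight*.

**Online protocol.** In round $j\in[N]$, an adversary who knows the past picks $f_j$, and the app simultaneously picks a policy. The app observes only the realized discounted revenue $\hat J_j\in[-U,U]$. It knows $a,\gamma,m$ and $N$, but need not know $c$. In our regret bounds, $a,\gamma$ and $m$ are fixed and $N\to\infty$.

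## 3 Optimal Content Selection

### 3.1 Computing Optimal Policies in Linear Time

Suppose $f$ is a right-continuous step function with a sorted set $B\subset[-m,m]$ of $k\ge1$ breakpoints. The algorithm of [CHVZ24] evaluates $O(k^2)$ transitions at cost $O(m)$ each, and treats that cost as constant.

**Theorem 3.1.** *An optimal policy can be computed with $O(km)$ arithmetic operations. Under the convention of [CHVZ24], the running time is $O(k)$.*

*Proof.* The optimal value $V$ is the fixed point of the contraction
$$V(x)\mapsto\max_{e\in[-1,u]}\{a-e+q(x+e)V(x+e)\}.$$
This map preserves bounded, nonnegative, upper semicontinuous functions. So $q(y)V(y)-y$ has a smallest maximizer $\pi(x)$ on $[x-1,x+u]$, and $x_{t+1}=\pi(x_t)$ is optimal from every state.

If $x<x'$ and $\pi(x')<\pi(x)$, then both maximizers lie in both windows, contradicting the choice of $\pi(x)$. Hence $\pi$ is nondecreasing and the trajectory is monotone.

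If $t\ge1$ and $x_t\notin B$, then $x_t=x_{t-1}-1$ or $x_{t+1}=x_t+u$. Otherwise, lowering $x_t$ by a small $\eta$ would be feasible and would raise the value at $x_{t-1}$ by $\eta(1-q(x_t))$. (These two observations are versions of Lemmas 3.1 and 3.2 of [CHVZ24].) There are two cases.

- The trajectory is nondecreasing. It cannot exceed $\max B$ at a time $t\ge1$, since it would then climb forever, which is worse than holding. So it stays in $S_+=\{0\}\cup\{b-iu\ge0:b\in B,\ i\in\mathbb Z_{\ge0}\}$ and is eventually constant.
- The trajectory is nonincreasing. It stays in $S_-=\{0\}\cup\{b-i\in[\min B-1,0]:b\in B\cup\{0\},\ i\in\mathbb Z_{\ge0}\}$ up to and including its first state below $\min B$, if there is one. From then on every increment is $-1$.

Process $S_+$ in decreasing order, setting
$$V_+(x)=\max\Bigl\{\frac a{1-q(x)},\ a+x+\max_{y\in S_+\cap(x,x+u]}\bigl(q(y)V_+(y)-y\bigr)\Bigr\}.$$
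Process $S_-$ in increasing order by the same rule with window $[x-1,x)$, except that $V_-(x)=(a+1)/(1-q(x))$ for $x<\min B$. Each computed value is the payoff of a feasible trajectory, and the optimal trajectory is among those considered. So $V(0)=\max\{V_+(0),V_-(0)\}$, and the maximizers give the policy.

Both sets have size $O(km)$. Each can be listed in decreasing order in linear time, by merging its generating points with a first-in-first-out queue that receives $x-u$ (respectively $x-1$) when $x$ is listed. One more merge with $B$ gives the values of $q$. The inner maximum is over a sliding window of numbers that do not depend on $x$, so a double-ended queue maintains it in amortized constant time. ∎

### 3.2 Online Learning Without an Approximation Factor

**Theorem 3.2.** *Fix $a,\gamma,m$. There is a function $\varepsilon(N)=O\bigl(\frac{\log\log\log N}{\log\log N}\bigr)$ such that the following hold for all large $N$ and all $\delta\in(0,1)$.*

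1. *If $a\ge1$, there is an algorithm that, with probability at least $1-\delta$, earns*
$$\sum_{j=1}^N\hat J_j\ \ge\ \sup_x\sum_{j=1}^NJ_{f_j}(x)-N^{3/4+\varepsilon(N)}\sqrt{\ln(3/\delta)}.$$
*The supremum is over all trajectories, and so covers all simple policies.*
2. *For any $a\ge0$ and any given finite set $X$ of trajectories, the same holds with the supremum over $X$ and with $\ln(3|X|/\delta)$ under the root.*

In our units, [CHVZ24, Theorem 3.7] compares the learner to $\frac{a+1}{a+2}$ times the best simple policy. That policy earns at least $a+1$ per user, so their guarantee allows regret $N/2$ or more.

The proof has three ingredients, proved in Appendix A. The first recovers the weight of any path from episodic revenues.

**Lemma 3.3.** *Let $A=4(4a+3)^{4m}$. For every path $y$ there are finitely many trajectories $x^i$ and coefficients $c_i$, with $\sum_i|c_i|\le A$, such that $W_f(y)=\sum_ic_iJ_f(x^i)$ for every $f$ and every friction.*

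Only the first $H=\lceil\ln N/\ln(1/\gamma)\rceil$ interactions matter, so a weight behaves like a CDF in dimension $H$. The second ingredient lowers this dimension to $o(\log N)$, using the fact that the same monotone $q$ acts at every step. Set
$$b=\lceil H^{1/3}\rceil,\qquad g=\Bigl\lceil\frac{\ln N}{\ln b}\Bigr\rceil,\qquad D=2b^2+2g+2,\qquad G=2^g\binom{H+g}{g}.$$
The *phase* of a state $s$ is the number in $(0,1]$ congruent to $s$ modulo $1$. A path is *sparse* if it has at most $H$ steps, lies in $[-m,m]$, and has at most $D$ distinct phases, counting the phase $1$ of $y_0$.

**Lemma 3.4.** *For every path $y$ of at most $H$ steps, there are at most $G$ sparse paths $y^i$ and signs $\sigma_i$ such that $|W_f(y)-\sum_i\sigma_iW_f(y^i)|\le1/N$ for every $f$ and every friction.*

The third ingredient builds on this reduction. It bounds all payoffs from above using about $N^{1/4}$ weights, and the bound is nearly tight on average under the learner's current distribution.

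**Lemma 3.5.** *There is $\Lambda=N^{O(\log\log\log N/\log\log N)}$, with $\Lambda\ge1$, for which the following holds. Given a fully supported distribution $p$ on a finite set $X$ of trajectories, one can construct a set $Y$ of at most $\Lambda N^{1/4}$ paths and linear forms*
$$\bar J_f(x)=\sum_{y\in Y}\lambda_{x,y}W_f(y),\qquad\sum_{y\in Y}|\lambda_{x,y}|\le\Lambda,$$
*such that for every $f$ and every friction,*
$$\bar J_f(x)\ge J_f(x)-\Lambda/N\ \text{ for all }x\in X,\qquad\mathbb E_{x\sim p}[\bar J_f(x)-J_f(x)]\le\Lambda N^{-1/4}.$$

**Algorithm 1.** Let $\ell=\ln(3|X|/\delta)$, $\Gamma=AU\Lambda^2$ and $\eta=\sqrt\ell\,N^{-3/4}/\Gamma$. In round $j$:

1. Set $p_j(x)\propto\exp(\eta\sum_{i<j}\xi_{i,x})$. Obtain $Y$ and $\lambda$ from Lemma 3.5 applied to $p_j$.
2. With probability $1-N^{-1/4}$, play a trajectory drawn from $p_j$ and set all $\xi_{j,x}=0$.
3. Otherwise, draw $y\in Y$ uniformly and take its representation from Lemma 3.3. Play $x^i$ with probability $|c_i|/\|c\|_1$, and for every $x\in X$ set
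$$\xi_{j,x}=N^{1/4}|Y|\,\lambda_{x,y}\,\|c\|_1\operatorname{sgn}(c_i)\,\hat J_j.$$

*Proof of Theorem 3.2.* We start with part 2. We may assume $\ell\le\sqrt N$, since regret never exceeds $2UN$.

Write $\bar J_j$ for the form of round $j$ evaluated at $f_j$, and $\mathbb E_j$ for expectation given the past and $f_j$. By construction,
$$\mathbb E_j\xi_{j,x}=\bar J_j(x),\qquad|\xi_{j,x}|\le\Gamma\sqrt N,\qquad\mathbb E_j\xi_{j,x}^2\le N^{1/4}|Y|(AU)^2\sum_y\lambda_{x,y}^2\le\Gamma^2\sqrt N.$$
Thus $|\eta\xi_{j,x}|\le1$ and $\eta^2\mathbb E_j\xi_{j,x}^2\le\ell/N$. Let $Z_j=\sum_xp_j(x)e^{\eta\xi_{j,x}}$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$\mathbb E_jZ_j\le e^{\eta\langle p_j,\bar J_j\rangle+\ell/N},\qquad\mathbb E_je^{-\eta\xi_{j,x}}\le e^{-\eta\bar J_j(x)+\ell/N}.$$
Apply Markov's inequality to the resulting $|X|+1$ supermartingales. With probability at least $1-2\delta/3$, for all $x\in X$,
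$$\sum_j\ln Z_j\le\eta\sum_j\langle p_j,\bar J_j\rangle+2\ell,\qquad\eta\sum_j\bar J_j(x)\le\eta\sum_j\xi_{j,x}+2\ell.$$
Telescoping gives $\prod_jZ_j\ge|X|^{-1}\exp(\eta\sum_j\xi_{j,x})$. Hence $\sum_j(\bar J_j(x)-\langle p_j,\bar J_j\rangle)\le5\ell/\eta$, and Lemma 3.5 yields
$$\sum_j\bigl(J_{f_j}(x)-\langle p_j,J_{f_j}\rangle\bigr)\le5\Gamma\sqrt\ell\,N^{3/4}+2\Lambda N^{3/4}.$$
Also $\mathbb E_j\hat J_j\ge\langle p_j,J_{f_j}\rangle-2UN^{-1/4}$. By Azuma's inequality, $\sum_j\hat J_j\ge\sum_j\mathbb E_j\hat J_j-2U\sqrt{2N\ell}$ with probability at least $1-\delta/3$. This proves part 2.

For part 1, let $X$ consist of the trajectories in $\frac1N\mathbb Z$ that are constant from time $H$ on. Then $\ln|X|\le H\ln(2N+1)=O(\log^2N)$.

Given any trajectory $x$, round $x_1,\dots,x_H$ up to $\frac1N\mathbb Z$ and hold afterwards. Rounding is monotone and commutes with integer shifts, so the result $x'$ is a trajectory in $X$. For $t<H$, the weight $W_t$ does not decrease and the revenue in (1) decreases by at most $1/N$. Since all revenues are nonnegative,
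$$J_f(x')\ge J_f(x)-\frac1{N(1-\gamma)}-U\gamma^H\ge J_f(x)-\frac{2U}N$$
for every $f$. Part 1 follows from part 2 after enlarging $\varepsilon(N)$. ∎

## 4 Analyzing the Limits of Online Learning

### 4.1 The Exponent 3/4 is Optimal

The next theorem assumes $\gamma(a+1)>1$, or equivalently $a/(1-\gamma)>a+1$. This says that keeping a fully engaged user forever is worth more than one maximal extraction. It holds whenever $a\ge1$ and $\gamma>1/2$.

**Theorem 4.1.** *Let $c=1$, $m\ge1$ and $\gamma(a+1)>1$. For every $\xi>0$, all large $N$ and every learner, there is a distribution of i.i.d. users on which the expected regret against the best simple policy is at least $N^{3/4-\xi}$. This holds even if the learner sees each user's full interaction transcript.*

The proof is in Appendix B. It builds a population for which $M^n$ trajectories are exactly tied for optimal, and then raises the payoff of one of them by roughly $M^{-n/2-3}$. Playing any other tied trajectory reveals nothing about the change. Leaving the tied set is costly, and each such trial is informative for only about an $M^{-n/2}$ fraction of the possible winners.

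### 4.2 Negative Revenue Rules Out No-Regret Learning

When $a<1$, climbing at full speed loses money. The best policy may then choose its first state so as to shed unprofitable users, and an adversary can hide that state.

**Theorem 4.2.** *Let $c=1$ and $0<a<\alpha\le1$. There are $\gamma$ and $m$ such that, for every $N$ and every learner, some fixed sequence of users satisfies*
$$\mathbb E\sum_j\hat J_j\le\alpha\sup_{\pi\text{ simple}}\sum_jJ_{f_j}(\pi)-N.$$
*This holds even if $f_j$ is revealed after round $j$.*

*Proof.* Choose $L$ with $\alpha(L-4)\ge aL+2$. Put
$$\beta=1-\frac1L,\qquad E_m=\sum_{s=1}^{m-1}s\beta^{s-1}(1-\beta),\qquad1-\gamma=\frac{a\beta^{m-1}}{LE_m}.$$
As $m\to\infty$, we have $E_m\to L$ and $\gamma\to1$. Fix $m$ so large that $\gamma>\beta$ and $\beta\gamma E_m\ge L-2$.

A *casual* user with threshold $\theta\in(0,1)$ has $q=\beta\mathbf 1[x\ge\theta]$. A *loyal* user is the same except that $q=\gamma$ on $[m,\infty)$. The adversary keeps an interval, initially $(0,1)$, and uses its midpoint as the next threshold. The user is loyal with probability $1/L$, independently of the past. The adversary keeps the upper half of the interval after a loyal user and the lower half otherwise.

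Let $\theta^*$ lie inside the final interval. It is above every loyal threshold and below every casual one. Consider the simple policy that moves to $\theta^*$, takes $m$ steps of size $+1$, and then holds. It earns at least $-1$ from a casual user. From a loyal user it earns at least
$$-L+\frac{a\beta^m\gamma}{1-\gamma}=L(\beta\gamma E_m-1).$$
Its expected total is therefore at least $N(\beta\gamma E_m-2)\ge N(L-4)$.

Now fix the threshold and any trajectory, and let $\bar W_t$ be the weight averaged over the user's type. Summation by parts in (1) gives the expected payoff
$$a\sum_{t\ge0}\bar W_t+1-\sum_{t\ge1}(x_t+1)(\bar W_{t-1}-\bar W_t).$$
Every term of the last sum is nonnegative, because $\bar W_{t-1}>0$ forces $x_{t-1}\ge0$.

If the trajectory does not reach $[m,\infty)$ with positive weight, then $\bar W_t\le\beta^t$ and the payoff is at most $aL+1$. Otherwise it first does so at a time $T\ge m$, and
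$$a\sum_t\bar W_t\le aL+\frac{a\beta^{T-1}}{L(1-\gamma)}=aL+\beta^{T-m}E_m.$$
Since $x_{T-m+s}\ge s$ for $1\le s<m$, the last sum is at least $\beta^{T-m}E_m$. The payoff is again at most $aL+1$.

So every learner earns at most $N(aL+1)$ in expectation. Averaging over the adversary's coins gives a fixed sequence as claimed. ∎

For example, $C_E=0$, $K=1$ and $C_R=1/4$ give $a=1/4$. For suitable $\gamma$ and $m$, no learner then attains the factor $\frac12$ stated in [CHVZ24, Theorem 3.7]. The proof there infers $J_{f'}\le J_f$ from $f'\le f$. That step is valid when revenues are nonnegative, which is the regime of Theorem 3.2(1).

## 5 Discussion

With nonnegative revenues, an app can learn to match the exact optimum, and the optimal regret exponent is $3/4$. This exceeds the exponent $2/3$ of posted pricing. With negative revenues, the same upper bound holds against policies of bounded precision, but it can fail against all simple policies.

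Several questions remain. Algorithm 1 runs in time $N^{O(\log N)}$, and the trajectories it plays need not come from simple policies. Its guarantee is asymptotic: $\varepsilon(N)$ decays slowly, and we have not controlled the dependence on $m$. Finally, Theorem 4.1 uses complete friction and $\gamma(a+1)>1$, so faster rates may be possible when either condition is known to fail.

## A Omitted Proofs for Section 3

We use two elementary facts. Clipping a path to $[-m,m]$ gives a path of the same weight. A nondecreasing map that fixes $0$ and commutes with integer shifts sends paths to paths.

### A.1 Proof of Lemma 3.3

For a path $y$ of $n$ steps, let $P(y)$ be the sum of the terms $t<n$ in (1). Let $y^e$ extend $y$ by one increment $e$. Then $P(y^e)=P(y)+(a-e)W_f(y)$, so
$$W_f(y)=2P(y^{1/2})-2P(y^1),\qquad P(y)=(2a-1)P(y^1)-(2a-2)P(y^{1/2}).\tag{2}$$

Suppose $y_n\ge m$. Following $y$ and then repeating the increment $e\in\{0,1\}$ forever has payoff
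$$J^e=P(y)+W_f(y)\frac{a-e}{1-q(m)}.$$
Hence $P(y)=aJ^1+(1-a)J^0$.

Induct on $i=\max\{0,\lceil2(m-y_n)\rceil\}$ using the second identity in (2). This writes $P(y)$ as a combination of payoffs whose coefficients do not depend on $q$ and have total absolute value at most $(4a+3)^{i+1}$. After clipping $y$, both $y^{1/2}$ and $y^1$ have $i\le4m-1$. The first identity in (2) completes the proof. ∎

### A.2 Proof of Lemma 3.4

Clip $y$, and sort $y_1,\dots,y_n$ as $y_{(1)}\le\dots\le y_{(n)}$. If $n\le b^2$, the path is already sparse, so assume $n>b^2$.

**Rounding.** Let $\mathcal A$ contain $1$ and the phases of those $y_{(i)}$ for which $i\le b^2$, or $b$ divides $i$, or $i=n$. Then $|\mathcal A|\le2b^2+2$. For a set $S$ of phases of $y$, let $y^S$ be $y$ rounded up to $(\mathcal A\cup S)+\mathbb Z$. This is a path, and it is sparse if $|S|\le2g$. Moreover $y^{S\cup S'}=\min(y^S,y^{S'})$ coordinatewise. Write $\bar y=y^\emptyset$.

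Take i.i.d. variables $\theta_1,\dots,\theta_n\in\mathbb R\cup\{\infty\}$ with $\Pr[\theta_t\le s]=q(s)$ at the finitely many states $s$ on these paths. Then $W_f(y^S)=\Pr[\theta\le y^S]$.

**Inclusion–exclusion.** Let $z_1<\dots<z_r$ be the phases of $y_1,\dots,y_n$. Define
$$I_0=\mathbf 1[\theta\le\bar y],\qquad I_l=\mathbf 1[\theta\le y^{\{z_l\}}],\qquad R=\sum_{l=1}^rI_{l-1}(1-I_l).$$
Then $I_l\le I_0$ and $\mathbf 1[\theta\le y]=I_0\mathbf 1[R=0]$.

We claim that $R\le R':=\#\{t:y_t<\theta_t\le\bar y_t\}$. Suppose $I_{l-1}=1$ and $I_l=0$, and choose $t$ with $\theta_t>y_t^{\{z_l\}}$.

- If $y_t$ had phase above $z_l$, then $y_t^{\{z_l\}}=\bar y_t$, contradicting $I_0=1$.
- If $y_t$ had phase at most $z_{l-1}$, then $y_t^{\{z_{l-1}\}}\le y_t^{\{z_l\}}$, contradicting $I_{l-1}=1$.

So $y_t$ has phase $z_l$ and is counted by $R'$. Different $l$ give different $t$, which proves the claim.

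Bonferroni's inequality now gives
$$\Bigl|\mathbf 1[\theta\le y]-\sum_{T\subseteq[r],\,|T|<g}(-1)^{|T|}I_0\prod_{l\in T}I_{l-1}(1-I_l)\Bigr|\le I_0\binom Rg\le I_0\binom{R'}g.$$
Expanding the products leaves at most $\sum_{i<g}2^i\binom Hi\le G$ terms, each of the form $\pm\mathbf 1[\theta\le y^S]$ with $|S|\le2g$. The sets and signs do not depend on $q$. It remains to bound the expectation of the right-hand side.

**The error.** If $q(y_{(1)})=0$, then $I_0=0$ almost surely and there is no error. Otherwise let $h_i=-\ln q(y_{(\min\{i,n\})})$. This sequence is nonnegative and nonincreasing. Put $h=h_{b^2}$.

Rounding fixes the lowest $b^2$ states, so $W_f(\bar y)\le e^{-b^2h}$. It moves every other $y_{(i)}$ no higher than $y_{(\min\{i+b,n\})}$, so
$$\sum_t\Bigl(1-\frac{q(y_t)}{q(\bar y_t)}\Bigr)\le\sum_{i=b^2+1}^n(h_i-h_{i+b})\le bh.$$
Given $I_0=1$, the events counted by $R'$ are independent, and their probabilities are the terms on the left. Therefore
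$$\mathbb E\Bigl[I_0\binom{R'}g\Bigr]\le e^{-b^2h}\frac{(bh)^g}{g!}=b^{-g}\,e^{-b^2h}\frac{(b^2h)^g}{g!}\le b^{-g}\le\frac1N.\qquad∎$$

### A.3 Proof of Lemma 3.5

We first bound CDFs using a range tree built on the learner's distribution.

**Lemma A.1.** *Let $p$ be a distribution on a finite set $Q\subset(0,1]^d$, let $L\ge1$ be an integer, and put $E=\binom{L+d}d$. There is a set $Z\subset(0,1]^d$ with $|Z|\le2^{L+d}E$. For each $z\in Q$ there are also linear forms $F_z^-,F_z^+$ in the values of a function $F$ on $Z$, each with coefficients of total absolute value at most $2^dE$. Whenever $F$ is the CDF of a measure $\mu$ on $(0,1]^d$ of mass at most one,*
$$F_z^-\le F(z)\le F_z^+,\qquad\mathbb E_{z\sim p}[F_z^+-F_z^-]\le2^{-L}E.$$

*Proof.* A node is a tuple $(B,Q',i,l)$, where $B$ is a box and $Q'\subseteq Q$ has $p(Q')\le2^{l-L}$. The root is $((0,1]^d,Q,d,L)$. Nodes with $B$ or $Q'$ empty are discarded. A node is a *full leaf* if $i=0$, and a *partial leaf* if $i>0$ and $l=0$.

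At any other node, let $s$ be a $p$-weighted median of the coordinate $z_i$ over $Q'$. The three children are
$$\begin{gathered}(B\cap\{\theta_i\le s\},\ Q'\cap\{z_i<s\},\ i,\ l-1),\\(B\cap\{\theta_i>s\},\ Q'\cap\{z_i>s\},\ i,\ l-1),\\(B\cap\{\theta_i\le s\},\ Q'\cap\{z_i\ge s\},\ i-1,\ l).\end{gathered}$$
Their product sets are disjoint and cover all $(\theta,z)\in B\times Q'$ with $\theta_i\le z_i$. Hence the product sets of the leaves are disjoint and cover $\{(\theta,z):\theta\le z\}$. Those of the full leaves are contained in this set.

A given $\theta$, or a given $z$, belongs to at most one of the first two children. By Pascal's rule it belongs to at most $E$ leaves. The same induction bounds the total number of leaves by $2^LE$.

Let $F_z^+$ be the sum of $\mu(B)$ over the leaves with $z\in Q'$, and let $F_z^-$ be that sum over full leaves only. Then $F_z^-\le F(z)\le F_z^+$, and
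$$\mathbb E_p[F_z^+-F_z^-]=\sum_{\text{partial leaves}}p(Q')\mu(B)\le2^{-L}E.$$
Each $\mu(B)$ is a signed sum of $F$ over the corners of $B$, where corners with a zero coordinate contribute nothing. Let $Z$ be the set of the remaining corners. ∎

**Sparse weights are CDFs.** Consider a sparse path with phases $z_1<\dots<z_d<z_{d+1}=1$. Its *type* consists of $d$ and the counts
$$n_{k,i}=\#\{t\ge1:y_t=k+z_i\},\qquad-m-1\le k\le m-1.$$
There are at most $T=D\binom{H+(2m+1)D}{(2m+1)D}$ types.

Fix a representative path of each type. For any $z\in(0,1]^d$, let $y(z)$ be the representative with its $i$-th phase replaced by $\min_{i\le l\le d}z_l$ for each $i\le d$. The replacement preserves order, fixes the integers and commutes with integer shifts, so $y(z)$ is a path. With $\psi_i(s)=\prod_kq(k+s)^{n_{k,i}}$, its weight is
$$F(z)=\psi_{d+1}(1)\prod_{i\le d}\psi_i\bigl(\min_{l\ge i}z_l\bigr).$$
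Every path of this type with phase vector $z$ also has weight $F(z)$.

On any finite grid, $\psi_i$ is the CDF of a variable $\theta_i\in(0,1]\cup\{\infty\}$. Taking these independent gives
$$F(z)=\psi_{d+1}(1)\Pr\bigl[\max_{i\le l}\theta_i\le z_l\text{ for all }l\le d\bigr].$$
So on any finite grid $F$ agrees with a CDF as in Lemma A.1, and each of its values is the weight of a path.

**Assembly.** Truncate (1) to $t<H$ and apply Lemma 3.4 to each weight. After padding with zero terms, this gives sparse paths $y^{x,i}$ and coefficients $|c_{x,i}|\le U$ with
$$\Bigl|J_f(x)-\sum_{i=1}^{HG}c_{x,i}W_f(y^{x,i})\Bigr|\le\frac{U(H+1)}N.$$
Draw $x\sim p$ and a uniform $i\in[HG]$. For each type that occurs, apply Lemma A.1 to the conditional distribution of the phase vector of $y^{x,i}$, with $L=\lceil\frac14\log_2N\rceil$. Define $\bar J_f(x)$ by replacing each $W_f(y^{x,i})$ with its upper form if $c_{x,i}\ge0$, and with its lower form otherwise.

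Let $E=\binom{L+D}D$. The forms use at most $T2^{L+D}E$ paths, and each $\bar J_f(x)$ has coefficient sum at most $UHG2^DE$. Moreover,
$$\bar J_f(x)\ge J_f(x)-\frac{U(H+1)}N,\qquad\mathbb E_p[\bar J_f-J_f]\le\frac{U(H+1)}N+UHG\,2^{-L}E.$$
Finally, $H,L=O(\log N)$ and $g,D=\Theta(\log N/\log\log N)$. The bound $\binom{n+k}k\le(e(n+k)/k)^k$ shows that $G$, $T$, $E$ and $2^D$ are all $N^{O(\log\log\log N/\log\log N)}$. ∎

## B Omitted Proofs for Section 4

This appendix proves Theorem 4.1. Since $c=1$, we have $q=\gamma f$, and a user who leaves never returns. A policy is therefore a possibly random trajectory, and the transcript reveals only when the user left.

Fix an even $n\ge2$ and put $k=2n+1$. The positive constants $C,\kappa,\kappa_1,\kappa_2$ below depend only on $a,\gamma,n$, and $C$ may change between lines.

### B.1 A Population That Rewards a Slow Climb

Choose constants $\beta,\bar q,\mu,v_*$ with
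$$\frac1{a+1}<\beta<(1-\mu)\bar q<\bar q<\gamma,\qquad a+1<v_*<\frac a{1-\beta}.$$
Put $\rho=\beta/2$. Each user has a multiplier $\omega$, which is $\rho$ with probability $\mu$ and $1$ otherwise. The ratios $\omega_t=\mathbb E\omega^t/\mathbb E\omega^{t-1}$ lie in $(1-\mu,1)$ and increase strictly, by Cauchy–Schwarz. Averaging $\omega^t$ amounts to multiplying the discount at each step $s\le t$ by $\omega_s$.

**Lemma B.1.** *There are states $0<b_1<\dots<b_k<\min\{1,a\}$, levels $\beta/(1-\mu)<q_1<\dots<q_k=\bar q$, a bounded sequence $v_t\ge v_*$, and $\kappa\in(0,v_*-a-1)$ with the following property. Let $\psi_t(i)=\omega_tq_i(v_t+b_i)-b_i$ and $t^*=\min\{t,k\}$. Then for all $t\ge1$,*
$$v_{t-1}=a+\psi_t(t^*),\qquad\psi_t(i)\le\psi_t(t^*)-\kappa\quad\text{for }i\ne t^*.$$

*Proof.* Let $b_i=i\zeta$, with $\zeta>0$ so small that
$$k\zeta<\min\{1,\ a-(1-\beta)v_*\},\qquad(1-\mu)(\bar q-k\zeta/\beta)>\beta.$$
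For $t\ge k-1$, set $v_t=a\sum_{s\ge0}\prod_{r=1}^s(\omega_{t+r}\bar q)-b_k$. These values are bounded, nondecreasing and at least $v_*$. They satisfy the recursion for $t\ge k$.

Now proceed through $i=k-1,\dots,1$, assuming $v_*\le v_i\le v_{i+1}\le\cdots$. For any choice of $q_i$,
$$\psi_t(i)-\psi_t(i+1)=\omega_t(v_t+b_i)\bigl(q_i-Q_i(t)\bigr),\qquad Q_i(t)=q_{i+1}-\zeta\,\frac{1/\omega_t-q_{i+1}}{v_t+b_i}.\tag{3}$$
The quantity $Q_i(t)$ increases strictly in $t$. Choose $q_i\in(Q_i(i),Q_i(i+1))$ and set $v_{i-1}=a+\psi_i(i)$.

Then $0<q_{i+1}-q_i\le\zeta/\beta$, so $(1-\mu)q_i>\beta$ and $v_{i-1}\ge a+\beta v_*-k\zeta\ge v_*$. Also $\psi_i(i)\le\psi_{i+1}(i)<\psi_{i+1}(i+1)$, so $v_{i-1}\le v_i$. This continues the induction.

At the end, each $Q_i$ is increasing on all $t\ge1$. So the difference in (3) is positive for $t\le i$, negative for $t>i$, and bounded away from zero uniformly in $t$. This gives $\kappa$. ∎

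Consider the *coarse problem* in which, at step $t$, the app either moves to some $b_i$, with discount $\omega_tq_i$, or exits with final revenue $a+1$. By Lemma B.1, the function $v_t+x$ solves its Bellman equation. The optimal move at step $t$ is to $b_{t^*}$, and every other move loses at least $\kappa$.

### B.2 Many Tied Trajectories

We split each of $b_1,\dots,b_{2n}$ into $M=2^\ell$ nearby states. For $i\in[n]$, abbreviate $\alpha'=\omega_{2i-1}q_{2i-1}$, $\alpha=\omega_{2i}q_{2i}$ and $v=v_{2i}$. For $p,p'$ near $1$, define
$$Z_i(p)=(v+b_{2i})\Bigl(\frac{1-\alpha}{p-\alpha}\Bigr)^\alpha-v,\qquad g_i(p,p')=(v+Z_i(p'))\bigl((1-\alpha)p+\alpha(p'-1)\bigr),$$
$$Y_i(p)=\frac{a-v_{2i-2}+\alpha'\bigl(p(a+v)-g_i(p,p)\bigr)}{1-\alpha'p}.$$
The function $Z_i$ is decreasing, with $Z_i(1)=b_{2i}$. At $p=1$, both $g_i(p,p)$ and its derivative equal $(1-\alpha)(v+b_{2i})=a+v-v_{2i-1}$. It follows that
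$$Y_i(1)=b_{2i-1},\qquad Y_i'(1)=\frac{\alpha'(v_{2i-1}+b_{2i-1})}{1-\alpha'}>0.$$
Differentiating also gives
$$\partial_{p'}g_i(p,p')=\alpha(1-\alpha)\frac{v+Z_i(p')}{p'-\alpha}(p'-p).\tag{4}$$

**Marks and users.** Let $\lambda>0$ be a small constant independent of $M$, and put $p_h=1+\lambda(h-\frac12)/M$ for $h\in[M]$. *Zone* $2i-1$ consists of the *marks* $Y_i(p_h)$, and zone $2i$ of the marks $Z_i(p_h)$. Zone $k$ is the single mark $b_k$. For small $\lambda$, the zones are disjoint, ordered and contained in $(0,1)$.

Every user below has a right-continuous step function $q$ that vanishes below the lowest mark and jumps only at marks. Its value is $\omega q_t\phi_t(h)$ at mark $h$ of zone $t\le2n$, and $\omega\bar q$ at $b_k$. Here $|\phi_t-1|\le2\lambda$, each $\phi_{2i-1}$ is nondecreasing in $h$, and each $\phi_{2i}$ is nonincreasing in $h$. For small $\lambda$, such a $q$ is nondecreasing and at most $\omega\bar q$, and $(1-\mu)q_1(1-2\lambda)\ge\beta$.

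We may assume that the learner moves only among marks, except for a possible exit by an increment of $-1$. To see this, round each state down to a mark until the trajectory first moves below all marks, and replace that move by $-1$. The weights and the law of the departure time do not change. The exit revenue becomes its maximum $a+1$. In the remaining terms of (1), each rounded state has a nonpositive coefficient, so the payoff does not decrease.

For $z\in[M]^n$, let $x^z$ visit mark $z_i$ of zone $2i-1$ and then mark $z_i$ of zone $2i$, for $i=1,\dots,n$, and then stay at $b_k$. It is generated by a simple policy.

For any $x$, let $\tau(x)$ be the first time at which $x$ ceases to be a prefix of some $x^z$, or $\infty$ if there is none. Fix a label $z(x)$ such that $x$ agrees with $x^{z(x)}$ before time $\tau(x)$.

**The reference population.** In $\mathcal D_*$, the multiplier $\omega$ and the $n$ pairs $(\phi_{2i-1},\phi_{2i})$ are independent. As a function of $h$, each pair equals $(2p_h-1,\ 1)$ or $(1,\ 3-2p_h)$ with equal probability. Thus
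$$\mathbb E\phi_{2i-1}(h)=p_h,\qquad\mathbb E[\phi_{2i-1}(h)\phi_{2i}(h')]=1+p_h-p_{h'}.\tag{5}$$
Write $J_*$ for the expected payoff under $\mathcal D_*$.

**Lemma B.2.** *For small $\lambda$, we have $J_*(x^z)=v_0$ for all $z$, and $J_*(x)\le v_0-2\kappa_1M^{-2}\beta^{\tau(x)}$ for all $x$.*

*Proof.* Call $x$ *regular* if $x_t$ lies in zone $t^*$ for every $t\ge1$. With $\bar W_t=\mathbb EW_t$, telescoping (1) gives
$$J_*(x)-v_0=\sum_{t\ge1}\bigl[\bar W_{t-1}(a-x_t-v_{t-1})+\bar W_t(v_t+x_t)\bigr].$$
For regular $x$, the terms with $t\ge k$ vanish by Lemma B.1. Suppose $x_{2i-1}=Y_i(p)$ and $x_{2i}=Z_i(p')$. By (5),
$$\bar W_{2i-1}=\alpha'p\,\bar W_{2i-2},\qquad\bar W_{2i}=\alpha'\alpha(1+p-p')\bar W_{2i-2}.$$
So the terms $2i-1$ and $2i$ sum to $\bar W_{2i-2}$ times
$$a-v_{2i-2}-(1-\alpha'p)Y_i(p)+\alpha'\bigl(p(a+v)-g_i(p,p')\bigr)=-\alpha'\bigl(g_i(p,p')-g_i(p,p)\bigr).$$
This is zero if $p=p'$. Otherwise $|p-p'|\ge\lambda/M$, and (4) makes it at most $-M^{-2}/C$. Since $\bar W_{2i-2}\ge\beta^{2i-2}$, the lemma holds for regular $x$.

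Now suppose $x$ first exits or enters a wrong zone at time $s$. Let $x'$ be a regular trajectory that agrees with $x$ before time $s$. Condition on the $\phi_t$ and average over $\omega$. From time $s-1$ on, every revenue and discount factor of $x$ and $x'$ is within $O(\lambda)$ of its counterpart in the coarse problem. All discount factors are at most $\gamma$, so the continuation values are also within $O(\lambda)$, uniformly in $s$ and $M$.

For small $\lambda$, the continuation of $x$ is therefore worse than that of $x'$ by at least $\kappa/2$. Hence $J_*(x)\le J_*(x')-\frac\kappa2\beta^{s-1}$. Either $\tau(x)=s$ or $\tau(x)=\tau(x')<s$, and in both cases the claim follows from the regular case. ∎

### B.3 Hiding One Better Trajectory

For $(s,\sigma)\in[M]^n\times\{\pm1\}^n$, define a *hidden user* by $\omega=\rho$ and
$$\phi_{2i-1}(h)=1+\lambda\mathbf 1[h>s_i]+\tfrac\lambda2\mathbf 1[h=s_i],\qquad\phi_{2i}(h)=\frac{1+\frac\lambda4\sigma_i\mathbf 1[h=s_i]}{\phi_{2i-1}(h)}.$$
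For $\lambda\le1$, these functions have the required monotonicity and bounds.

Given $z_i\in[M]$, let $u_d$ be the uniform distribution on the dyadic interval of length $M2^{-d}$ containing $z_i$. Put $\chi_0^{z_i}=u_0$ and $\chi_d^{z_i}=u_d-u_{d-1}$ for $1\le d\le\ell$. These signed measures sum to the point mass at $z_i$. Each has $\ell_1$ norm one and is at most $2^d/M$ in absolute value. For $d\ge1$, its total mass is zero.

For $\mathbf d\in\{0,\dots,\ell\}^n$, write $\chi^z_{\mathbf d}=\bigotimes_i\chi^{z_i}_{d_i}$ and $|\mathbf d|=\sum_id_i$. Set
$$\nu_z=\sum_{|\mathbf d|\le n\ell/2}\chi_{\mathbf d}^z,\qquad\epsilon=M^{-n/2}(\ell+1)^{-n},\qquad\Delta=M^{-3}\epsilon.$$
Then $\nu_z$ has total mass one and $\epsilon|\nu_z|\le M^{-n}$ pointwise. So
$$P_z(s,\sigma)=2^{-n}\Bigl(M^{-n}-\epsilon\nu_z(s)+\epsilon\mathbf 1[s=z]\bigl(1+\textstyle\prod_i\sigma_i\bigr)\Bigr)$$
is a probability distribution. Let $P_0$ be the uniform distribution.

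For large $M$, remove mass $M^{-3}$ proportionally from the users of $\mathcal D_*$ with $\omega=\rho$. Replace it by hidden users drawn from $P_0$ or from $P_z$. Call the resulting populations $\mathcal D_0$ and $\mathcal D_z$, and their payoffs $J_0$ and $J_z$. Let $S_t^0(x)$ and $S_t^z(x)$ be their survival probabilities $\mathbb E\prod_{r=1}^tf(x_r)$.

**Lemma B.3.** *Fix $x$ and $t\ge1$.*

1. *If $t<\tau(x)$, then $S_t^0(x)$ is the same as under $\mathcal D_*$, and*
$$S_t^z(x)-S_t^0(x)=\mathbf 1[t\ge2n,\ z=z(x)]\ \Delta\,(\lambda/4)^n\prod_{r=1}^t\frac{\rho q_{r^*}}\gamma.$$
2. *For every $t$ and uniformly random $z$,*
$$\mathbb E_z\bigl(S_t^z(x)-S_t^0(x)\bigr)^2\le C\Delta^2\ell^{3n}M^{-n/2}\,t^n\rho^{2t}.$$

*Proof.* Let $\Phi(s,\sigma)\in[0,\rho^t]$ be the survival probability of a hidden user. It is a constant times a product $\prod_i\Phi_i(s_i,\sigma_i)$, where $\Phi_i$ collects the factors $\phi_{2i-1}$ and $\phi_{2i}$. With $\sigma$ uniform,
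$$\frac{S_t^z-S_t^0}\Delta=\sum_{|\mathbf d|>n\ell/2}\ \sum_s\chi^z_{\mathbf d}(s)\,\mathbb E_\sigma\Phi(s,\sigma)+\mathbb E_\sigma\Bigl[\Phi(z,\sigma)\prod_i\sigma_i\Bigr].\tag{6}$$

Suppose $t<\tau(x)$, and write $z'=z(x)$. Each completed pair has $\Phi_i=1+\frac\lambda4\sigma_i\mathbf 1[s_i=z_i']$, whose mean over $\sigma_i$ is one. At most one pair is half completed, and its factor has mean $p_{z_i'}$ under $P_0$. These means agree with (5), which gives the claim about $S_t^0$.

It also follows that $\mathbb E_\sigma\Phi$ depends on at most one coordinate of $s$. Every $\mathbf d$ in (6) has $|\mathbf d|>\ell$, and hence at least two nonzero coordinates. So the first sum vanishes. The last term vanishes unless all pairs are completed and $z=z'$, in which case it has the stated value. This proves part 1.

For part 2, the right-hand side of (6) is at most $2(\ell+1)^n\rho^t$ in absolute value. We bound the fraction of $z$ for which it is nonzero.

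Let $V_i\subseteq[M]$ be the set of indices visited in zones $2i-1$ and $2i$ up to time $t$, so $|V_i|\le t$. The function $\Phi_i(\cdot,\sigma_i)$ is constant on every interval that misses $V_i$. So the term $\mathbf d$ can be nonzero only if, for each $i$ with $d_i\ge1$, the dyadic interval of length $M2^{1-d_i}$ containing $z_i$ meets $V_i$. This holds for a fraction of $z$ that is at most $(2t)^n2^{-|\mathbf d|}\le(2t)^nM^{-n/2}$.

The last term of (6) can be nonzero only if $z\in\prod_iV_i$, which is a fraction at most $(t/M)^n$. A union bound over the terms proves part 2. ∎

By part 1 and Lemma B.2,
$$J_0(x^{z'})=v_0,\qquad J_z(x^{z'})=v_0+\Delta_z\mathbf 1[z'=z],\qquad\Delta_z\ge\kappa_2\Delta.\tag{7}$$
The last bound holds because the revenues in (1) with $t\ge2n$ are at least $a-b_k>0$.

For any user with $\omega=\rho$, the payoffs of $x$ and $x^{z(x)}$ differ by at most $2U\rho^{\tau(x)-1}$. Replacing mass $M^{-3}$ of such users changes the expected difference by at most $4UM^{-3}\rho^{\tau(x)-1}$. So for large $M$ and each $J\in\{J_0,J_z\}$, Lemma B.2 gives
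$$J(x)\le J(x^{z(x)})-\kappa_1M^{-2}\beta^{\tau(x)}.\tag{8}$$

### B.4 Proof of Theorem 4.1

Let $M$ be the least power of two with $M^{2n+6}\ge N$.

Fix $x$. The user leaves right after step $t$ with probability $S_{t-1}-S_t$. Up to and including the exit step, the users with $\omega=1$ contribute at least $(1-\mu)\beta^{t-1}(1-\bar q/\gamma)$ to this probability in every population. After the exit it is zero in every population. Bounding KL divergence by $\chi^2$ divergence, the laws of one observation under $\mathcal D_0$ and $\mathcal D_z$ satisfy
$$\mathrm{KL}_x(0\,\|\,z)\le C\sum_{t\ge1}\beta^{-t}(S_t^z-S_t^0)^2.$$
Apply part 1 of Lemma B.3 for $t<\tau(x)$ and part 2 for $t\ge\tau(x)$. Since $\rho^2/\beta=\beta/4$,
$$\begin{aligned}\mathbb E_z\mathrm{KL}_x(0\,\|\,z)&\le C\Delta^2\bigl(M^{-n}+\ell^{3n}M^{-n/2}\beta^{\tau(x)}\bigr)\\&\le C\Delta^2\bigl(M^{-n}+\ell^{3n}M^{2-n/2}(v_0-J_0(x))\bigr),\end{aligned}$$
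where the second line uses (7) and (8).

Let $x^{(j)}$ be the trajectory played in round $j$, and let $R_0$ be the expectation of $\sum_j(v_0-J_0(x^{(j)}))$ under $\mathcal D_0$. If $R_0\ge N\Delta$, the learner has regret at least $N\Delta$ on $\mathcal D_0$.

Otherwise, the chain rule bounds the divergence between the laws of the entire history, averaged over $z$, by
$$CN\Delta^2\bigl(M^{-n}+\ell^{3n}M^{2-n/2}\Delta\bigr)\le C(\ell+1)^{-2n}\bigl(1+\ell^{2n}/M\bigr)=o(1).$$
Under $\mathcal D_0$, the expected fraction of rounds with $z(x^{(j)})=z$ averages to $M^{-n}$ over $z$. By Pinsker's and Jensen's inequalities, the corresponding average under $\mathcal D_z$ is $o(1)$. So for some $z$, at least $N/2$ rounds in expectation have $z(x^{(j)})\ne z$ under $\mathcal D_z$. By (7) and (8), each such round loses at least $\kappa_2\Delta$ against the simple policy $x^z$, and no round gains.

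In both cases, the expected regret is
$$\Omega(N\Delta)=\Omega\Bigl(N^{\frac34-\frac3{4n+12}}\big/\log^nN\Bigr).$$
Choosing an even $n$ with $3/(4n+12)<\xi$ completes the proof. ∎
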